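# Constraints and Predictions Are Free: A Reduction for Second-Order Regret Bounds and Its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the "impossible tuning" bound of Chen, Luo and Wei (2021) is one case of a general fact. Every second-order regret bound attainable without constraints is attainable on any compact convex set, with the losses replaced by the errors of arbitrary predictions. The second moments in the bound grow only by a factor $1+\varepsilon$ and an additive logarithmic term, which is necessary. The proof is an efficient black-box reduction that controls a matrix of second moments in the Loewner order, where earlier reductions control a single norm. It also yields a necessary and sufficient condition for a second-order bound to be achievable. For online linear optimization, we replace three incomparable adaptive bounds by one that implies them all and can be smaller by a factor $\sqrt d$. We prove that it is the best rotation-invariant bound at every comparator and every spectrum, up to logarithmic factors and a lower-order term. Finally, we confirm the conjecture of Chen, Luo and Wei that their bound fails in high probability when the learner must select a single expert.

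## 1 Introduction

In Online Linear Optimization (OLO), a learner plays for $T\ge2$ rounds on a compact convex set $\mathcal K\subset\mathbb R^d$. In round $t$ it receives a prediction $m_t$, chooses $w_t\in\mathcal K$, and observes a loss vector $\ell_t$. Its regret against $u\in\mathcal K$ is $\mathrm{Reg}(u)=\sum_t\langle w_t-u,\ell_t\rangle$. We write $z_t=\ell_t-m_t$ for the prediction error. The expert problem is the case where $\mathcal K$ is the simplex $\Delta_d$.

Adaptive bounds are much easier to obtain when $m_t=0$ and the learner may play anywhere in $\mathbb R^d$. One can then run a separate betting algorithm in each coordinate (Orabona and Pál, 2016; Cutkosky and Orabona, 2018), and combine algorithms by adding their outputs (Cutkosky, 2019). In particular, regret $\tilde O\big(\sqrt{(\ln d)\sum_t\ell_{t,i}^2}\big)$ against every $e_i$ is immediate.

On the simplex, the same bound became known as "impossible tuning" (Cesa-Bianchi et al., 2007; Gaillard et al., 2014). Foster et al. (2015) proved a version of it nonconstructively. Chen et al. (2021) then found an efficient algorithm that also handles predictions. They obtained several OLO bounds as well, each time by designing a base algorithm to fit their master algorithm.

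Such results have required separate constructions because the known reductions lose too much. The constraint reductions of Cutkosky and Orabona (2018) and Cutkosky (2020) alter the loss vector and preserve one norm of it per round. The reductions that add predictions (Cutkosky, 2019; Zhao et al., 2026) apply to bounds in terms of $\sum_t\|\ell_t\|^2$. None of them preserves the size of the losses in many directions at once.

Our first main result is a reduction that does. It gives any base algorithm surrogate losses $g_t$, plays inside $\mathcal K$, and has regret at most that of the base algorithm plus $1$. If $\|z_t\|\le1$ and the base regret is polynomial in $T$, then either the learner's regret is negative or

$$\sum_t g_tg_t^\top\preceq(1+\varepsilon)\sum_t z_tz_t^\top+O\Big(\frac{\ln T}{\varepsilon}\Big)I .$$

The same holds for any matrix-valued quadratic statistic (Section 2.1). It follows that the achievability of a second-order bound is decided by one inequality for random signs (Section 2.2).

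Our second main result concerns bounds in terms of $\mathcal L_T=\sum_tz_tz_t^\top$. Chen et al. (2021) attain the best of three incomparable bounds, those of Online Newton Step, gradient descent and AdaGrad. We show that all three are relaxations of one quantity. If $\Sigma\succeq0$ has eigenvalues $\lambda_i$ and orthonormal eigenvectors $q_i$, define

$$\mathcal C(u,\Sigma)=\sqrt{\sum_{i,j}\langle u,q_i\rangle^2\min\{\lambda_i,\lambda_j\}}. \tag{1}$$

We attain $\mathcal C(u,\mathcal L_T)$ on every $\mathcal K$ and prove a matching lower bound (Section 4). We also settle the first open problem of Chen et al. (2021), on high-probability bounds (Section 3.3).

**Table 1: Main results, with lower-order terms omitted.**

| Setting | Result | Notes |
|---|---|---|
| Any $\mathcal K$ | An unconstrained bound $B(u,S)$ becomes $1+B(u,(1+\varepsilon)S+\gamma I)$ | $\gamma$ is logarithmic; black-box and efficient |
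| Any $\mathcal K$ | $B$ is achievable iff it satisfies a Rademacher inequality | up to a constant factor and the term $\gamma I$ |
| Expert | $\tilde O\big(\sqrt{(\ln d)\sum_t z_{t,i}^2}\big)$ follows from betting | extends to density matrices; fails in high probability for a sampled expert |
| OLO | $\tilde O(\mathcal C(u,\mathcal L_T))$ | every rotation-invariant bound is at least $\mathcal C/\sqrt3$ |

**Notation.** We use $\|\cdot\|$ for the Euclidean norm, $\|x\|_A=\sqrt{x^\top Ax}$, and $\preceq$ for the Loewner order. For symmetric matrices, $\langle A,A'\rangle=\operatorname{tr}(AA')$. We write $\mathcal L_t=\sum_{\tau\le t}z_\tau z_\tau^\top$. The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides logarithms of $T$ and $\|u\|$.

## 2 An Algorithmic Framework

Assume that the errors $z_t$ lie in a known compact convex set $\mathcal Z$. A *statistic of size $n$* is a map

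$$Q(z)=\Phi(z)^\top\Phi(z)\in\mathbb R^{n\times n},$$

where $\Phi$ is a linear matrix-valued map and $Q(z)\preceq I$ on $\mathcal Z$. Examples are $\|z\|^2$ and $zz^\top$ on the Euclidean unit ball, $\operatorname{diag}(z_1^2,\dots,z_d^2)$ on the cube, and $z^\top z$ for matrices of operator norm at most $1$. Placing several statistics in diagonal blocks gives another statistic.

A *second-order bound* is a nonnegative function $B(u,S)$ that is nondecreasing in $S$ for the Loewner order. It is evaluated at the sum of the statistics over all rounds.

To motivate the reduction, suppose that $z_t$ were random with a known conditional mean $y_t$. The learner could best-respond to $m_t+y_t$, and only the noise $g_t=z_t-y_t$ would cause regret. Subtracting the mean also decreases every second moment. Algorithm 1 constructs a substitute for this mean on an arbitrary sequence.

> **Algorithm 1: Best-Respond-and-Forward (BRF)**
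>
> **Input:** a base algorithm $\mathcal A$, $\varepsilon\in(0,1]$, and an integer $N\ge1$.
>
> **Initialize:** $\eta=\varepsilon/16$ and $X_0=0\in\mathbb R^{n\times n}$.
>
> **For** $t=1,\dots,T$:
>
> 1. Receive $m_t$, get $v_t\in\mathbb R^d$ from $\mathcal A$, and choose a statistic $Q_t$ of size $n$.
> 2. Define $F_t(y)=\frac{\eta(1+\varepsilon/2)}{N+1}\langle e^{X_{t-1}},Q_t(y)\rangle$.
> 3. Compute a saddle point $(w_t,y_t)$ of $\min_{w\in\mathcal K}\max_{y\in\mathcal Z}\ \langle w,m_t\rangle+\langle w-v_t,y\rangle-F_t(y)$.
> 4. Play $w_t$, observe $\ell_t$, and send $g_t=z_t-y_t$ to $\mathcal A$.
> 5. Set $X_t=X_{t-1}+\eta\big(Q_t(g_t)-(1+\varepsilon)Q_t(z_t)\big)$.

Both $v_t$ and $Q_t$ may depend on the past in any way. The function $F_t$ is a positive semidefinite quadratic form, so the saddle point exists. A round costs one call to $\mathcal A$, one matrix exponential, and one convex-concave problem with a quadratic objective. We assume that this problem is solved exactly, as is customary for mirror descent steps.

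Best-responding to a strategically chosen forecast comes from defensive forecasting (Vovk et al., 2005) and response-based approachability (Bernstein and Shimkin, 2015). For recent uses, see Anagnostides et al. (2026) and Farina and Perdomo (2026). The trace-exponential potential is that of Ahlswede and Winter (2002) and Tsuda et al. (2005). What is new is how the two are coupled: the potential can grow only in rounds where the learner does correspondingly better than $\mathcal A$. The following lemma, proved in Appendix A, makes this precise.

**Lemma 1.** *Let $\Psi_t=\operatorname{tr}(e^{X_t})/(N+1)$. For every $t$ and every $u\in\mathcal K$,*

$$\langle w_t-u,\ell_t\rangle\le\langle v_t-u,g_t\rangle+\Psi_{t-1}-\Psi_t .$$

### 2.1 Constraints and predictions are free

Write $S=\sum_tQ_t(z_t)$ and $\tilde S=\sum_tQ_t(g_t)$.

**Theorem 2.** *Suppose that $\operatorname{rank}(S)\le N$, which always holds for $N=n$. For any $u_1,\dots,u_T\in\mathcal K$, let $\mathrm{Reg}=\sum_t\langle w_t-u_t,\ell_t\rangle$ and $\mathrm{Reg}_{\mathcal A}=\sum_t\langle v_t-u_t,g_t\rangle$. Then BRF ensures*

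$$\mathrm{Reg}\le\mathrm{Reg}_{\mathcal A}+1 .$$

*Moreover, if $\mathrm{Reg}\ge0$, then*

$$\tilde S\preceq(1+\varepsilon)S+\frac{16}{\varepsilon}\ln\big((N+1)(1+\mathrm{Reg}_{\mathcal A})\big)\,I. \tag{2}$$

**Proof.** The matrix $X_T=\eta(\tilde S-(1+\varepsilon)S)$ has a nonnegative quadratic form on the kernel of $S$. It therefore has at most $N$ negative eigenvalues. If $x$ is its largest eigenvalue, then $\operatorname{tr}(e^{X_T}-I)\ge e^x-1-N$. Summing Lemma 1 over $t$ gives

$$\mathrm{Reg}\le\mathrm{Reg}_{\mathcal A}+1-\frac{e^x}{N+1}.$$

This proves the first claim. If $\mathrm{Reg}\ge0$, it also gives $x\le\ln((N+1)(1+\mathrm{Reg}_{\mathcal A}))$, which is (2). ∎

The condition $\mathrm{Reg}\ge0$ is harmless, since a nonnegative regret bound holds trivially when it fails. We use this below without further comment.

**Corollary 3.** *For $k=1,\dots,K$, let $Q^k$ be a statistic of size $n_k$ and $B_k$ a second-order bound. Suppose that $\mathcal A_k$ plays in $\mathbb R^d$ and has regret at most $B_k(u,\sum_tQ^k(g_t))$ on all losses $g_t\in\mathcal Z-\mathcal Z$. Then one instance of BRF ensures, for every $u\in\mathcal K$ and every decomposition $u=\sum_ku^k$,*

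$$\mathrm{Reg}(u)\le1+\sum_kB_k\Big(u^k,\ (1+\varepsilon)\sum_tQ^k(\ell_t-m_t)+\gamma I\Big),$$

*where $\gamma=\frac{16}{\varepsilon}\ln\big((1+\sum_kn_k)(1+R)\big)$ and $R=\sum_kB_k(u^k,4TI)$.*

**Proof.** Let $Q_t$ be block diagonal with blocks $Q^k$, and let $N=\sum_kn_k$. As in Cutkosky (2019), let $v_t$ be the sum of the outputs of the $\mathcal A_k$. Then $\mathrm{Reg}_{\mathcal A}\le\sum_kB_k(u^k,\sum_tQ^k(g_t))$. This is at most $R$, because $Q^k(g_t)\preceq4I$ by the triangle inequality for the operator norm. Now apply (2) to each block. ∎

**Implication 1: leading constants are preserved.** With $K=1$, a bound that grows as the square root of the statistic has its leading term multiplied by $\sqrt{1+\varepsilon}$. The base algorithm must accept losses in $\mathcal Z-\mathcal Z$. If it accepts only losses in a symmetric $\mathcal Z$, we send it $g_t/2$ instead.

**Implication 2: guarantees can be combined on any convex set.** If $B_k(0,\cdot)\le1/K$ for all $k$, the learner attains the smallest of the $K$ transferred bounds up to an additive constant. It can also use different bounds for different components of $u$, which is essential in Section 4. Neither these components nor the origin need to lie in $\mathcal K$.

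**Implication 3: dimension-free and dynamic bounds.** For $Q(z)=zz^\top$ we may take $N=T$, so (2) does not depend on $d$. Theorem 2 also allows changing comparators, so it transfers switching and dynamic regret bounds.

### 2.2 Which second-order bounds are achievable

Fix a statistic $Q$ of size $n$, and assume that $\mathcal Z=-\mathcal Z$. Let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. Consider the condition that

$$\mathbb E\sup_{u\in\mathcal K}\Big\{\sum_t\sigma_t\langle u,x_t\rangle-B\Big(u,\sum_tQ(x_t)\Big)\Big\}\le0 \tag{3}$$

for every choice of functions $x_t=x_t(\sigma_1,\dots,\sigma_{t-1})\in\mathcal Z$.

**Theorem 4.** *Let $B$ be a second-order bound with values in $[0,R]$, where $R\ge1$.*

- *If some learner guarantees $B$ on $\mathcal K$ when $m_t=0$, even by playing outside $\mathcal K$, then (3) holds.*
- *If (3) holds, then a learner playing in $\mathcal K$ guarantees, for arbitrary predictions and all $u\in\mathcal K$,*

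$$\mathrm{Reg}(u)\le3+4B\Big(u,\ \sum_tQ(\ell_t-m_t)+48\ln(2nR)\,I\Big).$$

The proof is in Appendix A. Unlike BRF itself, the base algorithm used there need not be efficient.

Foster et al. (2018) relate regret bounds to martingale inequalities in improper supervised learning. For general games, the symmetrization lemma of Foster et al. (2015) gives a sufficient condition in which the bound is evaluated on a second, unrelated sequence. Theorem 4 removes this mismatch for second-order bounds.

## 3 Applications to the Expert Problem

### 3.1 Impossible tuning from betting

The only base algorithm needed here is an unconstrained bettor. The version below combines the Prod inequality of Cesa-Bianchi et al. (2007), the mixture over learning rates of Koolen and van Erven (2015), and the duality argument of Orabona and Pál (2016). We state it for matrices and prove it in Appendix B.

**Lemma 5.** *Let $\kappa>0$, and let the losses $G_t$ be symmetric $n\times n$ matrices of operator norm at most $1$. There is an efficient algorithm with outputs $V_t$ such that, for every $U\succeq0$ with $\rho=\operatorname{tr}U$,*

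$$\sum_t\langle V_t-U,G_t\rangle\le\kappa+3\sqrt{\rho\,\Gamma\sum_t\langle U,G_t^2\rangle}+2\rho\,\Gamma,\qquad\Gamma=\ln\Big(e+\frac{2\rho nT^2}{\kappa}\Big).$$

**Corollary 6.** *Let $\mathcal K$ be the set of $d\times d$ positive semidefinite matrices of trace $1$. Suppose that the errors $\ell_t-m_t$ are symmetric with operator norm at most $1$. Then BRF can ensure, for all $u\in\mathcal K$,*

$$\mathrm{Reg}(u)=O\Big(\ln(dT)+\sqrt{\ln(dT)\textstyle\sum_t\langle u,(\ell_t-m_t)^2\rangle}\Big).$$

**Proof.** Take $Q(z)=z^2$, $N=d$ and $\varepsilon=1$, and run Lemma 5 with $\kappa=1$ on $g_t/2$. Then

$$\mathrm{Reg}_{\mathcal A}\le2+3\sqrt{\Gamma\langle u,\tilde S\rangle}+4\Gamma,\qquad \Gamma=O(\ln(dT)).$$

Since $\tilde S\preceq4TI$, the logarithm in (2) is $O(\ln(dT))$. Hence $\langle u,\tilde S\rangle\le2\langle u,S\rangle+O(\ln(dT))$. ∎

Restricting all matrices to be diagonal recovers Theorem 1 of Chen et al. (2021).

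### 3.2 The logarithmic term is necessary

**Proposition 7.** *Let $T\ge4$, $d=2^T$, $\mathcal K=\Delta_d$, $\mathcal Z=[-1,1]^d$ and $Q(z)=\operatorname{diag}(z)^2$. Suppose that a deterministic reduction ensures $\mathrm{Reg}\le\mathrm{Reg}_{\mathcal A}+1$, and ensures $\tilde S\preceq CS+\gamma I$ whenever $\mathrm{Reg}\ge0$. Then $\gamma\ge\frac1{16}\log_2d$, whatever the value of $C$.*

**Proof.** Let $v_t=m_t=0$. Call an expert alive if it has had no loss so far. In each round, give loss $0$ to the half of the alive experts with the smallest weights, and loss $1$ to all other experts. The learner loses at least $1/2$ per round, and the last alive expert $i$ has $S_{ii}=0$. Thus $T/2\le1+\sum_t|g_{t,i}|\le1+\sqrt{T\gamma}$, which gives $\gamma\ge T/16$. ∎

In particular, no such reduction can guarantee $|g_{t,i}|\le C|z_{t,i}|$ for all coordinates in each round.

### 3.3 Impossibility for a sampled expert

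The results above let the learner play mixtures. Suppose instead that it selects one expert $i_t$ at random, and that its *realized regret* against $i$ is $\sum_t(\ell_{t,i_t}-\ell_{t,i})$. Chen et al. (2021) conjectured that their bound cannot hold for this quantity with high probability. This is true already for two experts and an oblivious adversary.

**Theorem 8.** *There is a universal $c>0$ such that the following holds for $1\le a\le c\sqrt T$ and $0<\delta\le c$. Consider the sequences with $\ell_{t,1}=0$ and $\ell_{t,2}\in\{-1,0,1\}$. Suppose that on each such fixed sequence, with probability at least $1-\delta$, a learner has realized regret at most $a$ against expert 1 and at most $b$ against expert 2. Then*

$$b\ge c\min\Big\{\frac Ta,\sqrt{\frac T\delta}\Big\}.$$

A bound $\big(1+\sqrt{\sum_t\ell_{t,i}^2}\big)\,\mathrm{polylog}(T/\delta)$ at $\delta=1/T$ would give $a=\tilde O(1)$ and $b=\tilde O(\sqrt T)$. The theorem instead forces $b\ge T/\mathrm{polylog}(T)$.

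The reason is that a sampling learner cannot place a small bet. Once it starts to follow a slightly better expert, its loss is likely to fluctuate above $a$ for many rounds, and the sequence may stop in any of them. The proof is in Appendix B.

## 4 Applications to Online Linear Optimization

In this section $\|z_t\|\le1$. For the eigenvalues $\lambda_j$ of $\mathcal L_T$, put $\phi(s)=\sum_j\min\{s,\lambda_j\}$. Then $\mathcal C(u,\mathcal L_T)^2=u^\top\phi(\mathcal L_T)u$.

**Theorem 9 (Best of all worlds).** *For every compact convex $\mathcal K$, an instance of BRF with an efficient base algorithm ensures, for all $u\in\mathcal K$,*

$$\mathrm{Reg}(u)\le2+O\Big(\Lambda^{3/2}\,\mathcal C(u,\mathcal L_T)+\Lambda\|u\|\sqrt{1+\phi(1)}\Big),\qquad\Lambda=\ln\big(e+T(1+\|u\|)\big).$$

The bound depends on neither $d$ nor the diameter of $\mathcal K$. The base algorithm is a sum of unconstrained learners, one for each $s=1,2,4,\dots$, preconditioned by $sI+\mathcal L_{t-1}$. Learner $s$ handles the component of $u$ with eigenvalues near $s$. Each learner measures its losses in a different norm, and Theorem 2 preserves all these norms together. Details are in Appendix C.

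**Application 1: one bound in place of three.** Let $r$ be the rank of $\mathcal L_T$. The definition of $\phi$ gives

$$\phi(s)\le rs,\qquad\phi(s)\le\operatorname{tr}\mathcal L_T,\qquad\phi(s)\le\sqrt s\,\operatorname{tr}\mathcal L_T^{1/2}.$$

Up to logarithmic factors and an additive $1+\|u\|$, the bound of Theorem 9 is therefore at most each of

$$\sqrt{r\,u^\top(I+\mathcal L_T)u},\qquad\|u\|\sqrt{\operatorname{tr}\mathcal L_T},\qquad\sqrt{u^\top(I+\mathcal L_T)^{1/2}u\ \operatorname{tr}\mathcal L_T^{1/2}}. \tag{4}$$

These are the three bounds combined by Chen et al. (2021), with their term $r\|u\|$ improved to $\sqrt r\|u\|$.

The gain can be polynomial. Take $\mathcal L_T=\operatorname{diag}(d^4,d,\dots,d,1)$ and $u=(d^{-3/2},0,\dots,0,1)$. Then $\mathcal C^2\le3d$ and $\phi(1)=d$, so our regret is $\tilde O(\sqrt d)$. Every quantity in (4) is at least $d$.

Tuning a single preconditioner in hindsight does not close this gap. For every $s>0$, the square of the resulting bound is

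$$\|u\|_{sI+\mathcal L_T}^2\ln\det(I+\mathcal L_T/s)\ge(s+d)(d-2)\frac d{s+d}=d(d-2).$$

**Application 2: the optimal rotation-invariant bound.** The next theorem holds for each pair $(u,\Sigma)$ separately, and the learner may know the pair in advance.

**Theorem 10.** *Let $u\in\mathbb R^d$, $\Sigma\succeq0$, $T\ge2\operatorname{tr}\Sigma+d^2$ and $m_t=0$. For every learner playing in $\mathbb R^d$, there are an orthogonal matrix $P$ and losses with $\|\ell_t\|\le1$ such that*

$$\mathcal L_T=P\Sigma P^\top\qquad\text{and}\qquad\mathrm{Reg}(Pu)\ge\mathcal C(u,\Sigma)/\sqrt3 .$$

*For a randomized learner, this holds in expectation.*

Suppose that a bound $B(u,\mathcal L_T)$ is achievable on a Euclidean ball centered at the origin, and that $B(Pu,P\Sigma P^\top)=B(u,\Sigma)$ for all orthogonal $P$. Then $B\ge\mathcal C/\sqrt3$ at every pair covered by the theorem. No such bound can improve on Theorem 9 at any of these pairs, apart from logarithmic factors and the term $1+\|u\|\sqrt{1+\phi(1)}$.

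The proof, in Appendix C, runs the orthogonal adversary of Abernethy et al. (2008) in a shrinking sequence of subspaces.

## 5 Discussions and Open Problems

Three questions remain. First, BRF chooses $Q_t$ before $w_t$. It therefore does not cover statistics that involve the current decision, such as $\sum_t\langle u-w_t,z_t\rangle^2$ in MetaGrad (van Erven and Koolen, 2016). We do not know an equally general reduction for those.

Second, Theorems 9 and 10 differ by a factor $\Lambda^{3/2}$, and the right power of the logarithm is unknown.

Third, Theorem 8 leaves open whether a sampling learner can attain the impossible-tuning bound against an oblivious adversary with an extra factor $\delta^{-1/2}$.

## A Omitted Details for Section 2

We use the Golden–Thompson inequality: $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X$ and $Y$.

**Lemma 11.** *Let $\varepsilon\in(0,1]$ and $\eta=\varepsilon/16$. If $X$ is symmetric, $0\preceq A\preceq4I$ and $0\preceq A'\preceq I$, then*

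$$\operatorname{tr}e^{X+\eta(A-(1+\varepsilon)A')}\le\operatorname{tr}e^X+\eta(1+\varepsilon/2)\langle e^X,A-A'\rangle .$$

**Proof.** Let $Y=\eta(A-(1+\varepsilon)A')$. Since $Y\preceq I$, and $e^x\le1+x+x^2$ for $x\le1$, we have $e^Y\preceq I+Y+Y^2$. For symmetric matrices, $(M-M')^2\preceq2M^2+2M'^2$. Hence

$$Y^2\preceq2\eta^2(A^2+4A'^2)\preceq8\eta^2(A+A')=\tfrac{\eta\varepsilon}2(A+A').$$

It follows that $Y+Y^2\preceq\eta(1+\varepsilon/2)(A-A')$. Golden–Thompson completes the proof. ∎

### A.1 Proof of Lemma 1

At the saddle point, $w_t$ minimizes $\langle w,m_t+y_t\rangle$ over $\mathcal K$. Since $\ell_t=(m_t+y_t)+g_t$,

$$\langle w_t-u,\ell_t\rangle\le\langle w_t-u,g_t\rangle=\langle v_t-u,g_t\rangle+\langle w_t-v_t,g_t\rangle .$$

Also, $y_t$ maximizes $\langle w_t-v_t,y\rangle-F_t(y)$ over $\mathcal Z$, and $z_t=y_t+g_t\in\mathcal Z$. First-order optimality and the expansion of the quadratic form $F_t$ give

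$$\langle w_t-v_t,g_t\rangle\le\langle\nabla F_t(y_t),g_t\rangle=F_t(z_t)-F_t(y_t)-F_t(g_t)\le F_t(z_t)-F_t(g_t).$$

Finally, $\Phi_t(g_t)=\Phi_t(z_t)-\Phi_t(y_t)$ has operator norm at most $2$, so $Q_t(g_t)\preceq4I$. Lemma 11 with $A=Q_t(g_t)$ and $A'=Q_t(z_t)$ gives

$$\Psi_t-\Psi_{t-1}\le F_t(g_t)-F_t(z_t).$$

Combining the three displays proves the lemma. ∎

### A.2 Proof of Theorem 4

For the first claim, use the losses $\ell_t=-\sigma_tx_t$. The learner's expected loss is zero, so taking expectations in its guarantee gives (3).

Now assume (3), and put $\gamma_0=16\ln(2nR)$. All random variables below are finitely supported.

**Step 1: symmetric increments.** Define

$$\mathcal V_T(\theta,S)=\sup_{u\in\mathcal K}\{\langle u,\theta\rangle-B(u,S)\},\qquad\mathcal V_{t-1}(\theta,S)=\sup_{x\in\mathcal Z}\tfrac12\sum_\pm\mathcal V_t(\theta\pm x,S+Q(x)).$$

Condition (3) says that $\mathcal V_0(0,0)\le0$. Let $x_t\in\mathcal Z$ be any adapted sequence whose conditional laws are symmetric. Along its partial sums, $\mathcal V_t$ is a supermartingale. Hence

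$$\mathbb E\sup_u\Big\{\Big\langle u,\sum_tx_t\Big\rangle-B\Big(u,\sum_tQ(x_t)\Big)\Big\}\le0. \tag{5}$$

**Step 2: arbitrary martingales.** Let $z_t\in\mathcal Z$ be a martingale difference sequence. In each round, draw a conditionally independent copy $z_t'$ from the law of $z_t$ given $z_1,\dots,z_{t-1}$. The copies do not affect later rounds. Write $S=\sum_tQ(z_t)$ and $S'=\sum_tQ(z_t')$.

The matrices $Q(z_t')$ and $Q(z_t)$ have the same conditional mean. Applying Lemma 11 in each round with $\varepsilon=1$ therefore gives $\mathbb E\operatorname{tr}e^{(S'-2S)/16}\le n$. By Markov's inequality, $S'\preceq2S+\gamma_0I$ except with probability at most $1/(2R)$.

The vectors $x_t=(z_t'-z_t)/2$ lie in $\mathcal Z$ and are conditionally symmetric. Outside the exceptional event,

$$\sum_tQ(x_t)\preceq(S+S')/2\preceq2S+\gamma_0I .$$

Moreover, $\mathbb E[2\sum_tx_t\mid z_1,\dots,z_T]=-\sum_tz_t$. Jensen's inequality, followed by (5) and $0\le B\le R$, gives

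$$\begin{aligned}\mathbb E\sup_u\Big\{-\Big\langle u,\sum_tz_t\Big\rangle-2B(u,2S+\gamma_0I)\Big\}&\le2\,\mathbb E\sup_u\Big\{\Big\langle u,\sum_tx_t\Big\rangle-B(u,2S+\gamma_0I)\Big\}\\&\le2R\cdot\frac1{2R}=1.\end{aligned}$$

**Step 3: an unconstrained learner.** Define

$$\mathcal U_T(\theta,S)=\sup_u\{-\langle u,\theta\rangle-2B(u,2S+\gamma_0I)\},\qquad\mathcal U_{t-1}(\theta,S)=\sup\mathbb E\,\mathcal U_t(\theta+z,S+Q(z)),$$

where the last supremum is over mean-zero laws on $\mathcal Z$. Step 2 says that $\mathcal U_0(0,0)\le1$.

The function $z\mapsto\mathcal U_t(\theta+z,S+Q(z))$ is bounded on $\mathcal Z$, and its concave envelope equals $\mathcal U_{t-1}(\theta,S)$ at $0$. Since $0$ is in the relative interior of $\mathcal Z$, the envelope has a supergradient $-v$ there. Thus

$$\langle v,z\rangle+\mathcal U_t(\theta+z,S+Q(z))\le\mathcal U_{t-1}(\theta,S)\qquad\text{for all }z\in\mathcal Z .$$

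Play this $v$, with $\theta$ and $S$ the running sums of the losses and their statistics. By telescoping, the regret on any losses in $\mathcal Z$ is at most $1+2B(u,2S+\gamma_0I)$.

**Step 4: the reduction.** Run this learner on $g_t/2$ inside BRF, with $\varepsilon=1$ and $N=n$. Then

$$\mathrm{Reg}_{\mathcal A}\le2+4B(u,\tilde S/2+\gamma_0I)\le2+4R .$$

Since $(n+1)(3+4R)\le(2nR)^4$, inequality (2) gives $\tilde S/2\preceq S+32\ln(2nR)I$. Together with $\mathrm{Reg}\le\mathrm{Reg}_{\mathcal A}+1$, this proves the theorem. ∎

## B Omitted Details for Section 3

### B.1 Proof of Lemma 5

Let $J=\lceil\log_2T\rceil$ and $c=\kappa/(nJ)$. For $\alpha\in\{2^{-1},\dots,2^{-J}\}$, put $Y_{t,\alpha}=-\sum_{\tau\le t}(\alpha G_\tau+\alpha^2G_\tau^2)$. The algorithm plays

$$V_t=c\sum_\alpha\alpha\,e^{Y_{t-1,\alpha}} .$$

Since $e^{-x-x^2}\le1-x$ for $|x|\le1/2$, Golden–Thompson gives $\operatorname{tr}e^{Y_{t,\alpha}}\le\operatorname{tr}e^{Y_{t-1,\alpha}}-\alpha\langle e^{Y_{t-1,\alpha}},G_t\rangle$. Summing over $t$ and $\alpha$,

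$$\sum_t\langle V_t,G_t\rangle\le\kappa-c\sum_\alpha\operatorname{tr}e^{Y_{T,\alpha}} .$$

This settles $U=0$. Otherwise, fix $\alpha$, and let $x=\langle U,Y_{T,\alpha}\rangle/\rho$ and $W=\sum_t\langle U,G_t^2\rangle$. We have $\operatorname{tr}e^{Y_{T,\alpha}}\ge e^x$, and $ce^x\ge px-p\ln(p/c)$ for every $p>0$. Taking $p=\rho/\alpha$ and using $J/\alpha\le2T^2$ gives

$$\sum_t\langle V_t-U,G_t\rangle\le\kappa+\alpha W+\rho\Gamma/\alpha .$$

Let $\alpha_\star=\sqrt{\rho\Gamma/W}$. Since $W\le\rho T$, we have $\alpha_\star\ge2^{-J}$. If $\alpha_\star\le1/2$, some grid point lies in $[\alpha_\star,2\alpha_\star]$ and gives the bound $\kappa+3\sqrt{\rho\Gamma W}$. Otherwise, $\alpha=1/2$ gives $\kappa+\sqrt{\rho\Gamma W}+2\rho\Gamma$. ∎

### B.2 Proof of Theorem 8

For an integer $h\ge3$, let $W_k$ be a random walk with i.i.d. steps in $\{-1,1\}$ of mean $-1/\sqrt h$. For $h<k\le2h$, the level $\sqrt h$ is at most four standard deviations above $\mathbb EW_k$. By the Berry–Esseen theorem, there are universal constants $p>0$ and $h_0\ge3$ such that

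$$\Pr(W_k>\sqrt h)\ge p\qquad\text{whenever }h\ge h_0\text{ and }h<k\le2h .$$

Set $h=\lceil\max\{h_0,a^2,2\delta T/p\}\rceil$. Since $a\ge1$,

$$h\le(h_0+1)\max\{a^2,2\delta T/p\}. \tag{6}$$

In particular, choosing $c$ small makes $h/T$ as small as we wish.

Draw $\ell_{1,2},\dots,\ell_{T,2}$ in advance, independently from the step distribution. Let $\hat L_t$ be the learner's realized loss after $t$ rounds, and let $\nu$ be the number of times it selects expert 2. Each loss is independent of the earlier losses and of the selections up to and including that round. Hence the losses in the rounds with $i_t=2$, continued by fresh steps after the last such round, form a walk $W_k$ as above.

Fix $t$ and replace all later losses by zero. On the resulting sequence, the final realized regret against expert 1 is $\hat L_t$. Averaging the learner's guarantee over the sequence gives $\Pr(\hat L_t>a)\le\delta$. Since $\hat L_t=W_k$ in the round of the $k$-th selection of expert 2,

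$$\delta T\ge\sum_t\Pr(\hat L_t>a)\ge\sum_{k=h+1}^{2h}\Pr(W_k>a,\ \nu\ge k)\ge h\big(p-\Pr(\nu<2h)\big).$$

It follows that $\Pr(\nu<2h)\ge p/2$.

Let $C=\sqrt{8/p}$. By the inequalities of Kolmogorov and Chebyshev, each of the events

$$\min_{0\le k\le2h}W_k\ge-(2+2C)\sqrt h,\qquad\sum_t\ell_{t,2}\le-\frac T{\sqrt h}+C\sqrt T$$

fails with probability at most $p/8$. With probability at least $p/4$, both hold and $\nu<2h$. In that case, for small $c$, the realized regret against expert 2 is at least

$$\frac T{\sqrt h}-C\sqrt T-(2+2C)\sqrt h\ge\frac T{2\sqrt h}.$$

Taking $c<p/4$ forces $b\ge T/(2\sqrt h)$. Substituting (6), and decreasing $c$ if needed, proves the theorem. ∎

## C Omitted Details for Section 4

The next lemma is a version of the varying-norm guarantee of Cutkosky (2020). We include a proof for completeness.

**Lemma 12.** *Let $0\prec A_0\preceq\dots\preceq A_T$, with $A_{t-1}$ known before round $t$. Suppose that $h_t=\|g_t\|^2_{A_{t-1}^{-1}}\le1$, and put $H_t=1+\sum_{\tau\le t}h_\tau$. For each $\kappa>0$, there is an efficient algorithm such that, for all $u\in\mathbb R^d$ and $\rho=\|u\|_{A_T}$,*

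$$\sum_t\langle v_t-u,g_t\rangle\le\kappa+\rho\big(6\sqrt{\Gamma H_T}+2\Gamma\big),\qquad\Gamma=\ln(e+2\rho T^2/\kappa).$$

**Proof.** Define

$$\theta_t=-\sum_{\tau\le t}g_\tau,\qquad b_t=\sqrt{\|\theta_t\|^2_{A_t^{-1}}+H_t},\qquad x_t=\frac{A_{t-1}^{-1}\theta_{t-1}}{b_{t-1}},\qquad\xi_t=\langle x_t,g_t\rangle .$$

By Cauchy–Schwarz, $\xi_t^2\le h_t\le1$. Play $v_t=\beta_tx_t$, where $\beta_t$ is the output of Lemma 5 with $n=1$ on the losses $\xi_t$.

Since $A_t^{-1}\preceq A_{t-1}^{-1}$, we have $b_t^2\le b_{t-1}^2-2b_{t-1}\xi_t+2h_t$. Concavity of the square root, together with $b_{t-1}\ge\sqrt{H_{t-1}}$ and $H_t\le2H_{t-1}$, gives

$$b_t\le b_{t-1}-\xi_t+\frac{h_t}{\sqrt{H_{t-1}}}\le b_{t-1}-\xi_t+3\big(\sqrt{H_t}-\sqrt{H_{t-1}}\big).$$

Summing over $t$ gives $\sum_t\xi_t\le3\sqrt{H_T}-\|\theta_T\|_{A_T^{-1}}$. Hence $\rho\sum_t\xi_t+\langle u,\theta_T\rangle\le3\rho\sqrt{H_T}$. The regret equals

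$$\sum_t(\beta_t-\rho)\xi_t+\rho\sum_t\xi_t+\langle u,\theta_T\rangle,$$

and Lemma 5 bounds the first sum by $\kappa+3\rho\sqrt{\Gamma H_T}+2\rho\Gamma$. ∎

### C.1 Proof of Theorem 9

**The algorithm.** Let $J=\lceil\log_2T\rceil$, and let $s$ range over $\{1,2,\dots,2^J\}$. Run BRF with $\mathcal Z$ the unit ball, $\varepsilon=1$, $N=J+1$, and

$$Q_t(z)=\operatorname{diag}\big(z^\top(sI+\mathcal L_{t-1})^{-1}z\big)_s .$$

This is a statistic because $s\ge1$. For each $s$, run Lemma 12 with $A_t^s=4(sI+\mathcal L_t)$ and $\kappa=1/(J+1)$. Its hypothesis holds because $\|g_t\|\le2$. Let $v_t$ be the sum of the outputs. For copy $s$, the quantity $H_T$ equals $H^s=1+\tilde S_{ss}/4$.

**Splitting the comparator.** The eigenvalues of $\mathcal L_T$ lie in $[0,T]$. Let $u^1$ be the projection of $u$ onto the eigenspaces with eigenvalues in $[0,2)$. For $s\ge2$, let $u^s$ be the projection for $[s,2s)$. Then $u=\sum_su^s$ and $\|u^s\|_{A_T^s}\le\sqrt{12s}\,\|u^s\|$. Each $\Gamma$ in Lemma 12 is $O(\Lambda)$, so

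$$\mathrm{Reg}_{\mathcal A}\le1+O\Big(\sum_s\sqrt s\,\|u^s\|\big(\sqrt{\Lambda H^s}+\Lambda\big)\Big). \tag{7}$$

**Bounding $H^s$.** Substituting the crude bound $H^s\le T+1$ in (7) shows that the logarithm in (2) is $O(\Lambda)$. Hence $\tilde S_{ss}\le2S_{ss}+O(\Lambda)$.

Next, use $x\le2\ln(1+x)$ on $[0,1]$ and the matrix determinant lemma:

$$S_{ss}\le2\ln\det(I+\mathcal L_T/s)=2\sum_j\ln(1+\lambda_j/s)\le2\Lambda\,\phi(s)/s .$$

The last step uses $\ln(1+x)\le\Lambda\min\{1,x\}$ for $0\le x\le T$. Therefore $H^s=O(\Lambda(1+\phi(s)/s))$, and Theorem 2 with (7) gives

$$\mathrm{Reg}(u)\le2+O\Big(\Lambda\sum_s\|u^s\|\sqrt{s+\phi(s)}\Big).$$

**Summing over scales.** The term $s=1$ is at most $\|u\|\sqrt{1+\phi(1)}$. If $s\ge2$ and $u^s\ne0$, then some eigenvalue is at least $s$, so $s\le\phi(s)$. By Cauchy–Schwarz and the monotonicity of $\phi$, the remaining terms sum to at most

$$\sqrt{2J\sum_{s\ge2}\|u^s\|^2\phi(s)}\le\sqrt{2J}\,\mathcal C(u,\mathcal L_T).$$

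Since $J=O(\Lambda)$, the theorem follows. ∎

### C.2 Proof of Theorem 10

Losses are linear, so a randomized learner can be replaced by the deterministic learner that plays its mean. The claim is invariant under orthogonal transformations of $(u,\Sigma)$. We may thus assume that $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$, and that all $u_i\ge0$. Put $\lambda_{d+1}=0$ and

$$\delta_j=\lambda_j-\lambda_{j+1},\qquad b_j=\sum_{k\ge j}(k-1)\delta_k=\sum_{k\ne j}\min\{\lambda_j,\lambda_k\},\qquad\mathcal C_0^2=\sum_ju_j^2b_j .$$

Then $\mathcal C^2=\mathcal C_0^2+u^\top\Sigma u$. We construct one adversary forcing regret $\sqrt{u^\top\Sigma u/2}$ and another forcing regret $\mathcal C_0$. The larger of the two is at least $\mathcal C/\sqrt3$. Unused rounds have loss zero.

To *present* a matrix $\sum_i\mu_if_if_i^\top\succeq0$, with the $f_i$ orthonormal, means to use the loss $\pm\sqrt{\mu_i/\lceil\mu_i\rceil}\,f_i$ in $\lceil\mu_i\rceil$ rounds for each $\mu_i>0$. Whatever the signs, this adds exactly that matrix to $\mathcal L_T$ and takes at most $\sum_i\mu_i+d$ rounds.

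**First adversary.** Present $\Sigma$ with independent uniform signs. The learner's expected loss is zero. Khintchine's inequality (Szarek, 1976) states that $\mathbb E|\sum_t\sigma_tc_t|\ge\sqrt{\sum_tc_t^2/2}$. It gives

$$\mathbb E\max\{\mathrm{Reg}(u),\mathrm{Reg}(-u)\}\ge\sqrt{u^\top\Sigma u/2}.$$

Some choice of signs and of $P=\pm I$ therefore attains this value.

**Second adversary.** Assume $\mathcal C_0>0$, so that $d\ge2$, and let $a_j=u_jb_j/\mathcal C_0$. Since $b_j$ is nonincreasing in $j$,

$$\sum_{i\ge j}a_i^2\le b_j\quad\text{for all }j,\qquad\sum_ju_ja_j=\mathcal C_0. \tag{8}$$

Let $\theta$ denote minus the sum of the losses so far. Start with $E_d=\mathbb R^d$ and run stages $j=d,\dots,2$. Stage $j$ works in a subspace $E_j$ of dimension $j$, with orthogonal projector $\Pi_j$, and consists of $\lceil\delta_j\rceil$ sweeps.

In a sweep, choose $j-1$ orthonormal vectors in $E_j$ that are orthogonal to the current $\Pi_j\theta$. Use each once as a loss, scaled by $\sqrt{\delta_j/\lceil\delta_j\rceil}$ and signed so that the learner's loss is nonnegative. By Pythagoras, the stage increases $\|\Pi_j\theta\|^2$ by exactly $(j-1)\delta_j$. It adds at most $\delta_j\Pi_j$ to $\mathcal L_T$.

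At the end of stage $j$, induction and (8) give

$$\|\Pi_j\theta\|^2=b_j-\sum_{i>j}a_i^2\ge a_j^2 .$$

As $j\ge2$, there is a unit vector $p_j\in E_j$ with $\langle p_j,\theta\rangle=a_j$. Set $E_{j-1}=E_j\cap p_j^\perp$. This lowers the squared norm of the projection by $a_j^2$, as the induction requires. Later stages do not change $\langle p_j,\theta\rangle$. After stage 2, the identity $b_1=b_2$ and (8) give a unit vector $p_1\in E_1$ with $\langle p_1,\theta\rangle\ge a_1$.

Let $P$ have columns $p_1,\dots,p_d$. The learner's total loss is nonnegative, so its regret against $Pu$ so far is at least $\sum_ju_ja_j=\mathcal C_0$. The second-moment matrix so far is at most $\sum_{j=1}^d\delta_j\Pi_j=P\Sigma P^\top$. Present the difference, choosing each sign so that $\langle w_t-Pu,\ell_t\rangle\ge0$. This makes $\mathcal L_T=P\Sigma P^\top$ without decreasing the regret.

The number of rounds used is at most $\sum_j(j-1)(\delta_j+1)+\operatorname{tr}\Sigma+d\le2\operatorname{tr}\Sigma+d^2\le T$. ∎
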